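\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cso}{c_p^{\mathrm{so}}}
\newcommand{\cuso}{c_p^{\mathrm{uso}}}

\title{Replacement at scheduled and unscheduled opportunities:\\
a short proof for the exponential delay time model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitored component passes through two exponentially distributed stages and then fails. It can be replaced earlier, and more cheaply, at periodic scheduled opportunities and at Poisson unscheduled ones, the former costing no more than the latter. K\'alosi, Kapodistria and Resing showed that the long-run average cost is minimised by an explicit control limit on the time left until the next scheduled opportunity, or else by never replacing preventively. We give a short proof that uses neither optimality equations nor differential equations. Time is cut into rounds whose initial states do not depend on the policy, and the best decision within a round follows from comparing two numbers. The same rounds give the long-run average cost for every control limit.
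\end{abstract}

\section{Introduction}
When stopping a machine is expensive, preventive replacement of a worn part has to wait until the machine stops for some other reason. Some of these stops are planned and others are accidental, see, e.g., \cite{Zhu}. One must then decide whether to use an accidental stop or to wait for a cheaper planned one. K\'alosi, Kapodistria and Resing \cite{KKR} answered this question for the delay time model \cite{CW} with exponential stages and perfect replacements. They invoke an existence result for the Bellman equations of a semi-Markov decision process, derive a differential equation for a difference of value functions, and analyse it case by case. This is written out for equal preventive costs, and for different costs three analogous cases are listed. Drent, Kapodistria and Resing \cite{DKR} treat the more general model with imperfect maintenance, again as a semi-Markov decision process, and devote three appendices to the existence and the form of the optimal policy. We know of no other proof.

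Here we prove the theorems of \cite{KKR} directly. The degradation can be driven by a Poisson clock in such a way that the state after each tick is the same under all policies. A decision therefore has no consequences beyond the next tick, and it is enough to minimise the expected cost between two ticks. The ingredients are classical. The common clock is uniformisation \cite{Jensen,Lippman}. That a policy can only follow a fixed plan between two jumps is a familiar fact about point processes, see, e.g., \cite{Bremaud}. Conditioning on all future opportunities is an information relaxation, without penalty, in the sense of \cite{BSS}. Choosing how long to postpone the replacement of a defective component is the subject of \cite{Oosterom,Berrade}, in models with inspections. Our contribution is the observation that these ideas reduce the problem of \cite{KKR} to one elementary comparison.

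Section~\ref{sec:model} recalls the model. Section~\ref{sec:policy} contains the whole proof of optimality, and Section~\ref{sec:cost} evaluates the control-limit policies. A numerical check is given in Section~\ref{sec:num}, and Section~\ref{sec:concl} discusses the limits of the argument.

\section{Model formulation}\label{sec:model}
A component is either \emph{perfect} (state 2) or \emph{satisfactory} (state 1), and its state is always known. It moves from state 2 to state 1 at rate $\mu_2>0$. In state 1 it fails at rate $\mu_1>0$, and is then replaced at cost $c_c$. Every replacement takes no time and leads to state 2.

Scheduled opportunities (SOs) occur at times $\tau,2\tau,\ldots$, and unscheduled opportunities (USOs) form an independent Poisson process of rate $\lambda$. At an opportunity at time $T$ the component may be replaced at cost $c(T)$, which equals $\cso$ at an SO and $\cuso$ at a USO. Throughout,
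\[
0<\cso\le\cuso<c_c .
\]
The \emph{residual time} is the time left until the next SO. We write
\[
\mu=\mu_1+\mu_2,\qquad k=\frac{\mu_1c_c}{\mu},\qquad a=k-\cso,\qquad b=k-\cuso .
\]

A \emph{policy} decides at each opportunity whether to replace, as a measurable function of the history and of an independent random seed. Fix either initial state, and let $C^\pi(H)$ be the cost incurred in $(0,H]$ by the policy $\pi$. Its long-run average cost is $\limsup_{H\to\infty}\E C^\pi(H)/H$. We shall call $\pi^*$ \emph{optimal} if
\begin{equation}\label{eq:opt}
\E C^{\pi^*}(H)\le \E C^{\pi}(H)+c_c\qquad\text{for every policy $\pi$ and every $H>0$.}
\end{equation}
Division by $H$ shows that such a policy minimises the long-run average cost, also when that cost is defined with $\liminf$.

\section{Derivation of the optimal policy}\label{sec:policy}
Theorems~\ref{thm:equal} and~\ref{thm:diff} below are Theorems~1 and~2 of \cite{KKR}, with optimality in the stronger sense \eqref{eq:opt}.

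\subsection{Equal preventive costs}
With a single preventive cost there is nothing to be gained by waiting for a better opportunity.

\begin{theorem}\label{thm:equal}
Let $\cso=\cuso=c_p$. If $\mu c_p<\mu_1c_c$, it is optimal to replace at every opportunity in state 1 and at none in state 2. Otherwise it is optimal never to replace preventively.
\end{theorem}

Both theorems rest on the following criterion. Give the opportunity at time $T$ the \emph{score}
\[
v(T)=\bigl(k-c(T)\bigr)e^{-\mu T},
\]
and let $T=\infty$, with score $v(\infty)=0$, stand for using no opportunity.

\begin{proposition}\label{prop}
Let $\pi^*$ do nothing in state 2, and in state 1 accept or reject each opportunity according to its type and residual time. Suppose that, for every $s\ge0$, the first acceptable opportunity after $s$ (or $\infty$, if there is none) maximises $v$ over the opportunities after $s$ together with $\infty$. Then $\pi^*$ is optimal.
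\end{proposition}

\begin{proof}
\emph{Rounds.} Let the \emph{ticks} $\sigma_1<\sigma_2<\cdots$ form a Poisson process of rate $\mu$. Label each tick independently as \emph{wear}, with probability $\mu_2/\mu$, or \emph{shock}, with probability $\mu_1/\mu$. Ticks and labels are independent of the opportunities and the seed, so almost surely no tick falls on an opportunity. Wear turns state 2 into state 1 and has no effect in state 1. A shock causes a failure in state 1 and has no effect in state 2. This gives the transition rates of the model, and we run all policies on the same ticks and opportunities. Then
\begin{center}
\emph{under every policy, the state is 1 just after wear and 2 just after a shock.}
\end{center}
Put $\sigma_0=0$, labelled wear if the initial state is 1 and shock otherwise. Call $(\sigma_n,\sigma_{n+1}]$ \emph{round} $n$, and let $K_n^\pi$ be the cost of $\pi$ in this round, not counting preventive replacements in state 2. State 1 is entered only at ticks. Hence $K_n^\pi=0$ if $\sigma_n$ is a shock, and in any case $K_n^\pi$ pays for at most one replacement, so that $0\le K_n^\pi\le c_c$.

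\emph{One round.} Let $\F_n$ be generated by the seed, all opportunities (past and future), and $\sigma_0,\ldots,\sigma_n$ with their labels. Suppose that $\sigma_n$ is wear. Let $T\in(\sigma_n,\infty]$ be the first opportunity after $\sigma_n$ at which $\pi$ would replace if there were no further ticks. This time is $\F_n$-measurable, and the true run agrees with the hypothetical one before $\sigma_{n+1}$. Given $\F_n$, the event $\sigma_{n+1}>T$ has probability $p=e^{-\mu(T-\sigma_n)}$, and on this event $K^\pi_n=c(T)$. Otherwise the component meets the next tick in state 1 and fails with probability $\mu_1/\mu$, which costs $k$ on average. Thus
\begin{equation}\label{eq:round}
\E[K_n^\pi\mid\F_n]=p\,c(T)+(1-p)\,k=k-e^{\mu\sigma_n}v(T),
\end{equation}
where $p\,c(T)=0$ if $T=\infty$. By hypothesis, the time $T$ chosen by $\pi^*$ maximises $v$. So, whatever the label of $\sigma_n$,
\begin{equation}\label{eq:compare}
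\E[K_n^{\pi^*}\mid\F_n]\le\E[K_n^\pi\mid\F_n].
\end{equation}

\emph{Summation.} The rounds with $\sigma_n\le H$ cover $(0,H]$, and only the last of them extends beyond $H$. Since $\pi^*$ never replaces in state 2 and $\{\sigma_n\le H\}\in\F_n$, inequality \eqref{eq:compare} gives
\[
\E C^{\pi^*}(H)\le\sum_{n\ge0}\E\bigl[K_n^{\pi^*}\mathbf 1_{\{\sigma_n\le H\}}\bigr]
\le\sum_{n\ge0}\E\bigl[K_n^{\pi}\mathbf 1_{\{\sigma_n\le H\}}\bigr]\le\E C^\pi(H)+c_c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Here $v(T)=(k-c_p)e^{-\mu T}$. If $c_p<k$, the first opportunity has the highest score. If $c_p\ge k$, no opportunity scores more than $v(\infty)=0$. Apply Proposition~\ref{prop}.
\end{proof}

\subsection{Different preventive costs}
When SOs are cheaper, a USO should be passed over if an SO is close enough.

\begin{theorem}\label{thm:diff}
Let $\cso<\cuso$. If $\mu\cso\ge\mu_1c_c$, it is optimal never to replace preventively. If $\mu\cso<\mu_1c_c$, it is optimal to do nothing in state 2, and in state 1 to replace exactly at the SOs and at the USOs with residual time at least
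\[
t^*=\begin{cases}
\dfrac1\mu\ln\dfrac{\mu_1c_c-\mu\cso}{\mu_1c_c-\mu\cuso}=\dfrac1\mu\ln\dfrac ab,&\text{if }\mu\cuso<\mu_1c_c,\\[2ex]
\infty,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

In the first case $t^*>0$, so this is the control limit of \cite{KKR}. In the second case the logarithm in \cite{KKR} is undefined, and we have supplied the value. No USO is used when $t^*\ge\tau$.

\begin{proof}
We check the hypothesis of Proposition~\ref{prop}. An SO at time $T$ scores $ae^{-\mu T}$ and a USO scores $be^{-\mu T}$, where $b<a$. If $a\le0$, then $T=\infty$ has the highest score.

Let $a>0$, and let $S$ be the first SO after $s$. It scores more than $\infty$ and more than every later opportunity. For a USO at time $U\in(s,S)$,
\[
v(U)\ge v(S)\iff b\ge ae^{-\mu(S-U)}\iff S-U\ge t^*.
\]
So the acceptable USOs in $(s,S)$ are exactly those that score at least as much as $S$. If there are none, $S$ has the highest score. If there are some, then $b>0$ and the earliest of them has the highest score. Either way the first acceptable opportunity after $s$ is a maximiser.
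\end{proof}

\begin{remark}
Neither the periodicity of the SOs nor the distribution of the USOs was used, which explains why $t^*$ involves neither $\tau$ nor $\lambda$. The proofs hold unchanged if the SOs form any deterministic sequence increasing to infinity, and the USOs any locally finite point process that is independent of the labelled ticks and unaffected by the decisions. (A USO that falls on an SO is discarded.) Since $\F_n$ contains all opportunities, \eqref{eq:opt} holds even against policies that are told the USO times in advance.
\end{remark}

\section{Derivation of the long-run average cost}\label{sec:cost}
We return to periodic SOs and Poisson USOs. Averaging \eqref{eq:round} gives Theorem~3 of \cite{KKR}, in the form of a saving relative to purely corrective maintenance.

\begin{theorem}\label{thm:cost}
Let $\tilde t\in[0,\tau]$. The policy that replaces preventively only in state 1, at all SOs and at the USOs with residual time at least $\tilde t$, has long-run average cost
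\begin{equation}\label{eq:cost}
g(\tilde t)=\mu_2k-\frac{\mu_2}{\tau}\,(aA+bB),
\end{equation}
where, with $\nu=\lambda+\mu$ and $q=\bigl(1-e^{-\nu(\tau-\tilde t)}\bigr)/\nu$,
\[
A=\frac{1-e^{-\mu\tilde t}}{\mu}+qe^{-\mu\tilde t},\qquad B=\frac\lambda\nu\,(\tau-\tilde t-q).
\]
\end{theorem}

\begin{proof}
Consider a round that starts with wear at residual time $t$. By \eqref{eq:round} its expected cost is $k-G(t)$, where $G(t)$ is the mean of $(k-c(T))e^{-\mu(T-\sigma_n)}$ over the USOs. If $t\le\tilde t$, then $T$ is the next SO and $G(t)=ae^{-\mu t}$. If $t>\tilde t$, then $T$ is the next USO when that arrives within time $t-\tilde t$, and the next SO otherwise. In this case
\[
G(t)=b\int_0^{t-\tilde t}\lambda e^{-\lambda x}e^{-\mu x}\,dx+ae^{-\lambda(t-\tilde t)}e^{-\mu t}
=\frac{b\lambda}{\nu}\bigl(1-e^{-\nu(t-\tilde t)}\bigr)+ae^{-\mu\tilde t}e^{-\nu(t-\tilde t)}.
\]
Hence $\int_0^\tau G(t)\,dt=aA+bB$. Wear ticks arrive at rate $\mu_2$, independently of the USOs, and rounds that start with a shock cost nothing. So the rounds starting in any one period $(j\tau,(j+1)\tau]$ have total expected cost $\mu_2\int_0^\tau(k-G(t))\,dt$. Round 0, the last incomplete period and the overshoot of the last round contribute bounded amounts to $\E C^\pi(H)$, and \eqref{eq:cost} follows.
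\end{proof}

To recover the expression in \cite{KKR}, write $\tau g(\tilde t)/\mu_2=\cso A+\cuso B+k(\tau-A-B)$ and substitute
\[
\tau-A-B=\tilde t+\Bigl(q-\frac1\mu\Bigr)\bigl(1-e^{-\mu\tilde t}\bigr)+\frac\mu\nu\,(\tau-\tilde t-q).
\]

\subsection{Special cases}
If only \emph{scheduled opportunities} are used, then $\tilde t=\tau$ and $q=B=0$, so the cost is
\[
\mu_2k-\mu_2a\,\frac{1-e^{-\mu\tau}}{\mu\tau}.
\]
Letting $\tau\to\infty$ with $\tilde t$ fixed leaves only \emph{unscheduled opportunities}, and \eqref{eq:cost} tends to
\[
\mu_2k-\mu_2b\,\frac\lambda\nu=\frac{\mu_2(\lambda\cuso+\mu_1c_c)}{\lambda+\mu}.
\]
With only \emph{corrective replacements} we have $T=\infty$ in \eqref{eq:round}, and the cost is $\mu_2k$.

\section{Numerical results}\label{sec:num}
As a check on the algebra, take the instance of \cite{KKR} with $c_c=15000$, $\cuso=10000$, $\cso=4000$, $\mu_1=1$, $\mu_2=0.4$ and $\lambda=1$. Then $a/b=9.4$ and $t^*=(\ln 9.4)/1.4\approx1.60$. Table~\ref{tab} evaluates \eqref{eq:cost} at $\tilde t=\min\{t^*,\tau\}$. The three costs agree with the corresponding entries of \cite[Table~1]{KKR}.

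\begin{table}[h]
\centering
\begin{tabular}{|c|cc|c|}
\hline
$\tau$ & $A$ & $B$ & optimal cost\\
\hline
1 & 0.5381 & 0 & 2840.41\\
2 & 0.6656 & 0.0594 & 3383.38\\
4 & 0.6825 & 0.8267 & 3768.42\\
\hline
\end{tabular}
\caption{Optimal long-run average cost for three values of $\tau$.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:concl}
Replacing a satisfactory component at a USO saves $b$. Waiting a time $t$ for the SO saves $a$, provided that no tick intervenes, which has probability $e^{-\mu t}$. For $a\ge b>0$, the control limit of K\'alosi, Kapodistria and Resing is the value of $t$ at which the two savings are equal. The argument needs every tick to erase the past and every round to contain at most one useful intervention. The first property fails with more degradation states, and the second with the imperfect maintenance of \cite{DKR}. We have not treated these models, and it would be interesting to know whether they admit an equally direct analysis.

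\end{document}
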